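# Limits of transposable imputation from a single matrix with generic eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transposable models impute the missing entries of a matrix from both a row and a column covariance. We ask how much this can achieve from one centered Gaussian matrix whose covariance eigenvectors are *generic*, that is, uniformly distributed and unknown. If the longer side is generic, the transposable model is exactly a mixture of multivariate models. Hence, for an $n\times p$ matrix with $m>p$ complete rows, no method improves on least squares regression by more than the factor $(m-1)/(m-p)$, which is attained. For large square matrices with both sides generic and an $o(n)\times o(n)$ missing block, we determine how far the $L_2$-penalized EM method of Allen and Tibshirani can be improved. With the best penalties of order $n$, its risk is within a factor $O(\log\kappa)$ of the optimum, where $\kappa$ bounds the condition number of the covariance. An example shows that the logarithm is necessary, and a weighted average of $O(\log\kappa)$ fits removes it.

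## 1. Introduction

Consider a microarray with thousands of genes, a few hundred arrays and some missing measurements. A missing value can be predicted from the same gene on other arrays, or from other genes on the same array. Allen and Tibshirani (2010) use both sources. Their transposable regularized covariance model (TRCM) fits a penalized matrix-variate normal distribution to the one available matrix, and their EM-type algorithm, TRCMimpute, fills in conditional expectations. If the two covariances were known, the gain over using only one could be arbitrarily large. Yet on their microarray data, cross-validation always selected the multivariate model.

We study two questions that this raises. How much can any method gain from the second covariance? And how much can any method gain over TRCMimpute with $L_2$ penalties? These penalties favor no particular eigenvectors, so we take the eigenvectors to be uniformly distributed. When the longer side is generic, its dependence can be moved entirely to the shorter side. This answers the first question for tall matrices, with a sharp finite-sample constant. For square matrices with two generic sides and a missing block of side $o(n)$, the answer to the second is a factor of order $\log\kappa$ in the worst case.

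Most theory for Kronecker covariances concerns parameter estimation, using replicates [Drton, Kuriki and Hoff (2021); He and Cheng (2026)] or sparsity [Tsiligkaridis, Hero and Zhou (2013); Zhou (2014)]. Efron (2009) observed that correlation on one side of a matrix imitates correlation on the other. The closest result to our first is that of Hoff (2016), who showed that invariant tests cannot detect arbitrary row covariance in the presence of arbitrary column covariance. Our representation applies to every procedure and every loss, with no invariance requirement.

Xu et al. (2025) obtain exact Bayes errors for rotationally invariant matrices, under a central limit assumption on the measurements that excludes the observation of single entries. Our second result is also related to the theory of ridge regression. Ridge is optimal for isotropic Gaussian coefficients independent of the design [see Dobriban and Wager (2018)], and it can be arbitrarily inefficient for adversarial coefficients [Dhillon et al. (2013)]. In imputation the coefficients are determined by the covariance, and neither conclusion applies.

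Section 2 gives the multivariate representation, and Section 3 derives an information bound from it. Section 4 treats TRCMimpute, and Section 5 discusses the scope of the results. All proofs are in the Supplementary Material at the end.

## 2. Generic covariances and imputation with multivariate data

### 2.1. Model and risk

Let $n\ge p$, let $Z$ be an $n\times p$ matrix of independent standard normals, and let
$$X=\Sigma^{1/2}Z\Delta^{1/2}.$$
The row and column means are taken to be known and removed. We assume that every product of an eigenvalue of $\Sigma$ and an eigenvalue of $\Delta$ lies in $[a,b]\subset(0,\infty)$, and we write $\kappa=b/a$.

We call $\Sigma$ *generic* if $\Sigma=O\Sigma_0O^T$, where $\Sigma_0$ is fixed and $O$ is a uniformly distributed orthogonal matrix independent of everything else. A generic $\Delta$ is defined in the same way.

The missing pattern is fixed. A *rule* is any function of the observed entries. It may use the eigenvalues of both covariances, and all of $\Delta$ if $\Delta$ is not generic. Its *risk* at a missing entry is its expected squared error, where the expectation includes the generic eigenvectors. A lower bound on the risk therefore also holds for some fixed choice of eigenvectors. Throughout, $\|\cdot\|$ is the operator norm and $c,C$ are positive absolute constants.

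### 2.2. A multivariate representation

**Theorem 1.** *Let $n\ge p$, let $\Sigma$ be generic and let $\Delta$ be arbitrary. Let $U$ be a uniformly distributed $n\times p$ matrix with orthonormal columns, and set*
$$\Gamma=\Delta^{1/2}\,U^T\Sigma_0U\,\Delta^{1/2}.$$
*Then $X$ has the same law as a matrix whose rows, given $\Gamma$, are independent $N(0,\Gamma)$.*

The proof exchanges two rotationally invariant factors, a device familiar from products of random matrices [Ipsen and Kieburg (2014)]. The identity is exact, however strong the row dependence. In particular, the best transposable rule is a Bayes rule for a model with independent rows.

### 2.3. Comparison with regression

Fix a missing entry $(i,j)$, and let $o_i$ be the set of observed columns in row $i$. Define
$$v_{ij}=\mathrm E\big[\Gamma_{jj}-\Gamma_{j,o_i}\Gamma_{o_i,o_i}^{-1}\Gamma_{o_i,j}\big].$$

**Theorem 2.** *Under the assumptions of Theorem 1, and for any missing pattern, every rule has risk at least $v_{ij}$ at $(i,j)$. Moreover:*

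*(a) If $m>p$ rows are complete, least squares regression of column $j$ on the columns $o_i$, fitted to those rows, has risk exactly*
$$\frac{m-1}{m-|o_i|-1}\,v_{ij}\ \le\ \frac{m-1}{m-p}\,v_{ij}.$$
*The factor $(m-1)/(m-p)$ over the best rule is attained when $\Sigma=I$, $\Delta=I$ and $|o_i|=p-1$.*

*(b) Suppose that every pair of columns is jointly observed in at least $m>p$ rows. Form the pairwise-complete covariance matrix of the rows other than $i$, and raise any eigenvalue below $a$ to $a$. The multivariate conditional expectation under this matrix has risk at most $(1+C\kappa^3p/m)\,v_{ij}$.*

The kidney cancer data of Allen and Tibshirani have 178 arrays and 1031 complete genes. For that pattern the factor in (a) is $1030/853<1.21$. Under our model, no method can remove more than 18% of the mean squared error of a regression that treats the genes as independent.

The contrast with known covariances is large. Take $n>p$ and one missing entry, and let one eigenvalue of $\Sigma$ tend to zero while the others equal one. The error with known covariances, $1/\{(\Sigma^{-1})_{ii}(\Delta^{-1})_{jj}\}$, tends to zero. However, $U^T\Sigma_0U\succeq(1-|w|^2)I$ for a vector $w$ with $\mathrm E|w|^2=p/n$. So $v_{ij}\ge(1-p/n)/(\Delta^{-1})_{jj}$.

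Theorem 1 places all the dependence on the shorter side. On a tall matrix, the TRCM with two $L_2$ penalties does nearly the opposite.

**Proposition 1.** *For any complete data matrix with $n>p$ and any positive penalties, the $L_2{:}L_2$ estimate of $\Delta$ has condition number less than $\sqrt{n/(n-p)}$.*

For a $1031\times178$ matrix this bound is below $1.1$, whatever the correlation between the arrays.

## 3. An information bound

Theorem 2 grants the rule knowledge of $\Gamma$. That is too generous for a square matrix, from which $\Gamma$ cannot be estimated accurately. The next bound accounts for the unknown column eigenvectors as well.

**Theorem 3.** *Let $n\ge p$ and let both covariances be generic. Let $s_1\le\dots\le s_p$ be the singular values of the complete matrix $X$. For any missing pattern, the risk of any rule at any missing entry is at least*
$$np\Bigg/\ \mathrm E\sum_{l=1}^p\min\left\{\frac{2(n-p+2l-1)}{a},\ \frac{(n-p+2l-1)^2}{s_l^2}\right\}.$$

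Thus a small singular value is useful only in proportion to the weight $n-p+2l-1$. In a square matrix, many different scales of singular values can contribute equally to the sum. We will see that one penalty can then capture only a bounded number of them.

## 4. Imputation with $L_2$ penalties

In this section $n=p$, and the upper left $k\times k$ block $X_{11}$ of
$$X=\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix}$$
is missing. The case $k=1$ gives the leave-one-out error, and larger blocks are the pattern used in bi-cross-validation [Owen and Perry (2009)]. Risks are averaged over the block.

### 4.1. Fixed points and ridge regression

Let $A$ and $B$ be the fitted row and column precision matrices, with penalty $\rho_r\|A\|_F^2+\rho_c\|B\|_F^2$. Let $\hat X$ be the completed matrix, and let $E$ consist of the first $k$ columns of $I_n$. Under the fitted model, the missing block is conditionally matrix normal with covariances $A_{11}^{-1}$ and $B_{11}^{-1}$. The E and CM steps of Allen and Tibshirani (2010, Section 4.1) therefore have the fixed point equations
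$$
\begin{aligned}
(A\hat XB)_{11}&=0,\\
nA^{-1}&=\hat XB\hat X^T+kEA_{11}^{-1}E^T+4\rho_rA,\\
nB^{-1}&=\hat X^TA\hat X+kEB_{11}^{-1}E^T+4\rho_cB.
\end{aligned}\tag{1}
$$
These hold at every stationary point of the penalized observed likelihood, including its maximizers. We compare their solutions with the ridge prediction
$$\tilde X_\Lambda=X_{12}(X_{22}^TX_{22}+\Lambda I)^{-1}X_{22}^TX_{21}.$$

**Proposition 2.** *Let $k\le n/2$ and $\Lambda=4\sqrt{\rho_r\rho_c}>0$. Let $X_o$ be any square data matrix with zeros in the missing block, and put $K=1+\|X_o\|/\sqrt\Lambda$. Every solution of (1) satisfies*
$$k^{-2}\|\hat X_{11}-\tilde X_\Lambda\|_F^2\le CK^{24}\,\Lambda k/n^2 .$$

Ridge regression across rows and across columns are known to give the same prediction [Shen et al. (2023)]. Proposition 2 shows that modeling both at once gives it again, up to a vanishing error, when $\Lambda\asymp n$, $\|X_o\|=O(\sqrt n)$ and $k=o(n)$. It needs no distributional assumption.

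### 4.2. Limiting risk

**Assumption A.** Both covariances are generic, $n=p\to\infty$ and $1\le k=o(n)$. The eigenvalues of $\Sigma$ and $\Delta$ stay in a compact subset of $(0,\infty)$, their empirical distributions converge, and $a<b$ are fixed.

Under this assumption, the eigenvalue distribution of $X^TX/n$ converges almost surely to a nonrandom law $H$ [see Paul and Silverstein (2009)]. Comparison with $Z^TZ/n$ shows that $H$ has no atom at zero and has mean at most $b$. The function
$$F(\lambda)=\int\frac{\lambda}{x+\lambda}\,dH(x)$$
therefore increases continuously from 0 to 1.

For $\lambda>0$, let $\hat X_\lambda$ be the imputed block at any measurably chosen solution of (1) with $4\sqrt{\rho_r\rho_c}=\lambda n$. On this scale the penalty is comparable to the eigenvalues of $X^TX$.

**Proposition 3.** *Under Assumption A, for all $\lambda,\lambda'>0$,*
$$k^{-2}\,\mathrm E\langle X_{11}-\hat X_\lambda,\ X_{11}-\hat X_{\lambda'}\rangle\ \to\ \frac{\lambda\lambda'}{F(\lambda)^2F(\lambda')^2}\int\frac{x\,dH(x)}{(x+\lambda)(x+\lambda')}.\tag{2}$$
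*In particular, the risk of $\hat X_\lambda$ tends to $R(\lambda)=\lambda^2F'(\lambda)/F(\lambda)^4$.*

### 4.3. The cost of a single penalty

Let $R_{\rm TRCM}=\inf_{\lambda>0}R(\lambda)$ be the limiting risk of TRCMimpute under the best tuning. Let $R_{\rm opt}$ be the lower limit of the smallest risk attainable by any rule. We compare both with the limiting risk $R_{\rm avg}$ of Algorithm 1, which, like the best single fit, is tuned using $H$.

> **Algorithm 1. Averaging TRCMimpute over scales**
>
> 1. Set $L=\lceil\log_4\kappa\rceil$.
> 2. For $j=1,\dots,L$, solve $F(\lambda_j)=2^{-j}$ and compute $\hat X_{\lambda_j}$.
> 3. Average the $L$ imputations with weights proportional to $8^{-j}/\lambda_j$.

**Theorem 4.** *Under Assumption A:*

*(a) $R_{\rm TRCM}\le75\,L\,R_{\rm opt}$.*

*(b) $R_{\rm avg}\le300\,R_{\rm opt}$.*

*(c) Let $\kappa\ge16$ and $\Sigma=I$, and let the square roots of the eigenvalues of $\Delta$ be equally spaced in $[\kappa^{-1/2},1]$. Then $R_{\rm TRCM}\ge c\,L\,R_{\rm avg}$.*

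In this setting, then, the largest possible improvement on TRCMimpute is a factor of order $\log\kappa$. It is achieved, up to a constant, by running the same algorithm several times and averaging. In the example, the errors at well-separated penalties have comparable sizes but are nearly uncorrelated, so selecting one penalty discards most of the information. Part (b) and its proof also show that Theorem 3 is tight up to a constant under Assumption A. We have not optimized the constants.

## 5. Discussion

For a tall matrix whose columns overlap well, a substantial gain from the row covariance requires prior knowledge about its eigenvectors. Sparsity is knowledge of this kind. Our lower bounds therefore do not restrict $L_1$ penalties on truly sparse models, such as the autoregressive and block diagonal designs simulated by Allen and Tibshirani.

Theorems 1–3 hold in finite samples, and their lower bounds apply to every fixed missing pattern and every method. Theorem 4 is narrower. It concerns fixed points of the $L_2{:}L_2$ algorithm on square matrices, with penalties of order $n$ and a missing block of side $o(n)$. We have not determined the efficiency of the one-step approximation, or of TRCMimpute when a constant fraction of scattered entries is missing.

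## Supplementary Material: proofs

### Proof of Theorem 1

The matrix $X$ has the law of $W_1\Delta^{1/2}$, where $W_1=O\Sigma_0^{1/2}Z$. Put $T=U^T\Sigma_0U$ and $W_2=ZT^{1/2}$, with $U$ independent of $Z$.

The law of $W_1$ is invariant under orthogonal multiplication on either side. So is the law of $W_2$, because $W_2V=(ZV)(V^TTV)^{1/2}$ and $V^TTV$ has the law of $T$. A law with this invariance is determined by the joint law of the singular values.

In the polar decomposition $Z=U_1(Z^TZ)^{1/2}$, the factor $U_1$ is uniform and independent of $Z^TZ$. Hence $W_1^TW_1$ has the law of $(Z^TZ)^{1/2}T(Z^TZ)^{1/2}$. This matrix has the same eigenvalues as $T^{1/2}Z^TZT^{1/2}=W_2^TW_2$. So $W_1$ and $W_2$ have the same law. Given $T$, the rows of $W_2\Delta^{1/2}$ are independent $N(0,\Gamma)$. ∎

### Proof of Theorem 2

Risks depend only on the law of $X$, so we may use the representation of Theorem 1. Given $\Gamma$ and all observed entries, $X_{ij}$ has mean $X_{i,o_i}\beta$ and variance $\sigma^2$, where
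$$\beta=\Gamma_{o_i,o_i}^{-1}\Gamma_{o_i,j},\qquad \sigma^2=\Gamma_{jj}-\Gamma_{j,o_i}\beta .$$
Every rule thus has risk at least $\mathrm E\sigma^2=v_{ij}$.

(a) Put $q=|o_i|$, and let $D$ be the $m\times q$ design matrix. Given $\Gamma$, the mean of the inverse Wishart matrix $(D^TD)^{-1}$ is $\Gamma_{o_i,o_i}^{-1}/(m-q-1)$. The conditional risk is therefore $\sigma^2\{1+q/(m-q-1)\}$, and we average over $\Gamma$. When $\Sigma=I$ and $\Delta=I$, imputing zero has risk $v_{ij}=1$.

(b) Condition on $\Gamma$, whose eigenvalues lie in $[a,b]$. Let $\hat\Gamma$ be the pairwise-complete estimate, and let $m_{gh}\ge m-1$ be the number of rows used for its entry $(g,h)$.

For unit vectors $s,t$, the quantity $s^T\hat\Gamma t$ is a block diagonal quadratic form in the rows, with mean $s^T\Gamma t$. Each block has entry $s_gt_h/m_{gh}$ where both columns are observed, and zero elsewhere. The whole form has squared Frobenius norm $\sum s_g^2t_h^2/m_{gh}\le1/(m-1)$, and its operator norm is also at most $1/(m-1)$. The Hanson–Wright inequality [Rudelson and Vershynin (2013)] gives
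$$\mathrm P\{|s^T(\hat\Gamma-\Gamma)t|>bx\}\le2\exp\{-cm\min(x,x^2)\}.$$
A union bound over two $1/4$-nets of size at most $9^p$ yields $\mathrm E\|\hat\Gamma-\Gamma\|^2\le Cb^2p/m$. By Weyl's inequality, the adjusted matrix $\tilde\Gamma\succeq aI$ satisfies $\|\tilde\Gamma-\Gamma\|\le2\|\hat\Gamma-\Gamma\|$.

Let $z\in\mathbb R^p$ equal $1$ at $j$, $-\beta$ on $o_i$ and zero elsewhere. Then $(\Gamma z)_{o_i}=0$ and $a|z|^2\le z^T\Gamma z=\sigma^2$. The fitted coefficients satisfy
$$\tilde\beta-\beta=\tilde\Gamma_{o_i,o_i}^{-1}\{(\tilde\Gamma-\Gamma)z\}_{o_i},$$
and they are independent of row $i$. The excess risk is thus at most
$$b\,\mathrm E|\tilde\beta-\beta|^2\le ba^{-3}\sigma^2\,\mathrm E\|\tilde\Gamma-\Gamma\|^2\le C\kappa^3\sigma^2p/m.\qquad∎$$

### Proof of Proposition 1

Let $\beta_i,\theta_i$ be the paired eigenvalues of $\hat\Sigma,\hat\Delta$, and let $d_i$ be the singular values of the data. The eigenvalue equations following Theorem 1 of Allen and Tibshirani (2010) can be written
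$$\frac{d_i^2}{\beta_i\theta_i}=p-\frac{4\rho_r}{\beta_i^2}=n-\frac{4\rho_c}{\theta_i^2}.$$
The common value lies in $[0,p)$, so $4\rho_c/n\le\theta_i^2<4\rho_c/(n-p)$. ∎

### Proof of Theorem 3

*Step 1: the score.* By Theorem 1, the density of $X$ is proportional to $\exp h(X^TX)$, where
$$h(S)=\log\mathrm E\big[\,|\Gamma|^{-n/2}\exp\{-\operatorname{tr}(\Gamma^{-1}S)/2\}\big].$$
This is a log-Laplace transform, so it is smooth and convex. Since $\Delta$ is generic, it is invariant under orthogonal conjugation of $S$.

The negative gradient of the log density is $\Psi=XW(X^TX)$, where $W=-2\nabla h$ is the posterior mean of $\Gamma^{-1}$. Thus $0\prec W\preceq I/a$. The derivative of $W$ is bounded and the density has Gaussian tails, which justifies the integrations by parts below.

Put $J=\mathrm E\|\Psi\|_F^2$. A rule $\hat x$ for the entry $(i,j)$ does not depend on $X_{ij}$. If its risk is finite, integration by parts in $X_{ij}$ gives $\mathrm E[(X_{ij}-\hat x)\Psi_{ij}]=1$. By symmetry, $\mathrm E\Psi_{ij}^2=J/(np)$. By Cauchy–Schwarz the risk is at least $np/J$, so it remains to bound $J$.

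*Step 2: ordering.* Almost surely $0<s_1<\dots<s_p$. Let $u_l,v_l$ be the singular vectors. Invariance under the sign changes $v_l\mapsto-v_l$ gives $W=\sum_lw_lv_lv_l^T$. Convexity gives
$$\langle W(S)-W(S'),\,S-S'\rangle\le0.$$
Taking $S'$ to be $S$ with two eigenvalues exchanged shows that $w_1\ge\dots\ge w_p$. Perturbing a single eigenvalue shows that $\partial w_l/\partial s_l\le0$.

*Step 3: the divergence.* We follow the Stein–Haff calculation for orthogonally equivariant estimators [see Haff (1991)]. Extend the $u_l$ to an orthonormal basis of $\mathbb R^n$. For $l\le p$, moving $X$ in the direction $u_lv_r^T$ moves $S$ in the direction $s_l(v_lv_r^T+v_rv_l^T)$. For $l>p$ it does not move $S$ to first order. When $l\ne r$, equivariance shows that the derivative of $W$ multiplies this direction by $(w_l-w_r)/(s_l^2-s_r^2)$. Summing over the basis and using Step 2,
$$
\begin{aligned}
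\operatorname{div}\Psi&=n\sum_lw_l+\sum_ls_l\frac{\partial w_l}{\partial s_l}-\sum_{l<r}\frac{s_r^2+s_l^2}{s_r^2-s_l^2}(w_l-w_r)\\
&\le n\sum_lw_l-\sum_{l<r}(w_l-w_r)=\sum_lt_lw_l,
\end{aligned}
$$
where $t_l=n-p+2l-1$.

Integration by parts gives $J=\mathrm E\operatorname{div}\Psi$, while by definition $J=\mathrm E\sum s_l^2w_l^2$. Therefore
$$J=2J-J\le\mathrm E\sum_l(2t_lw_l-s_l^2w_l^2).$$
Each summand is at most $2t_l/a$, and also at most $t_l^2/s_l^2$. ∎

### Two identities for ridge regression

Let $Y$ be a square matrix partitioned as in Section 4, and let $\lambda>0$. Define
$$G=Y(Y^TY+\lambda I)^{-1},\qquad \tau=Y_{11}-Y_{12}(Y_{22}^TY_{22}+\lambda I)^{-1}Y_{22}^TY_{21}.$$
Let $z$ be the first $k$ rows of $Y$, and put $M=Y^TY+\lambda I-z^Tz\succeq\lambda I$. Write $\ell=I+zM^{-1}z^T$ and $\sigma=M_{11}-M_{12}M_{22}^{-1}M_{21}$.

The first $k$ rows of $G$ equal $\ell^{-1}zM^{-1}$, and block inversion gives $zM^{-1}E=\tau\sigma^{-1}$. Hence
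$$\tau=\ell\,G_{11}\,\sigma.\tag{3}$$
When $k=1$, the Sherman–Morrison formula gives
$$\lambda[(YY^T+\lambda I)^{-1}]_{11}=\frac1\ell,\qquad [(Y^TY+\lambda I)^{-1}]_{11}=\frac1\sigma-\frac{\tau^2}{\ell\sigma^2}.$$
Combining these with (3),
$$\tau=\frac{G_{11}}{G_{11}^2+\lambda[(YY^T+\lambda I)^{-1}]_{11}[(Y^TY+\lambda I)^{-1}]_{11}}.\tag{4}$$

### Proof of Proposition 2

Multiply $A$ by $\sqrt{4\rho_r/n}$ and $B$ by $\sqrt{4\rho_c/n}$, keeping their names. Put $Y=\hat X/\sqrt\Lambda$, $Y_o=X_o/\sqrt\Lambda$ and $\varepsilon=k/n\le1/2$. Define
$$N=AYB,\qquad P=AEA_{11}^{-1}E^T,\qquad Q=BEB_{11}^{-1}E^T.$$
Then (1) becomes
$$N_{11}=0,\qquad I=NY^T+A^2+\varepsilon P,\qquad I=N^TY+B^2+\varepsilon Q.\tag{5}$$

*Step 1: bounds on the fit.* Conjugating the last two equations by $A^{1/2}$ and $B^{1/2}$, respectively, writes $I$ as a sum of positive semidefinite terms. It follows that $\|A\|$, $\|B\|$ and $\|A^{1/2}YB^{1/2}\|$ are at most 1.

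Let $e$ be a unit vector in the range of $E$. Then $e^TPe=1$ and $|N^Te|\le(e^TAe)^{1/2}$. Since $N_{11}=0$, we also have $e^TNY^Te=e^TNY_o^Te$. Thus
$$\tfrac12\le1-\varepsilon=e^TNY_o^Te+|Ae|^2\le K(e^TAe)^{1/2}.$$
So $\|P\|\le\|A_{11}^{-1/2}\|\le2K$, and likewise $\|Q\|\le2K$. Both matrices have rank $k$. Solving $N_{11}=0$ gives $Y_{11}=-E^TP^TY_oQE$, whence $\|Y\|\le5K^3$.

*Step 2: comparison with ridge.* Computing $YN^TY$ from each of the last two equations of (5) gives
$$A^2Y-YB^2=\varepsilon(YQ-P^TY).$$
With $D=AY-YB$, the left side is $AD+DB$. Since $\langle AD,DB\rangle=\operatorname{tr}(D^TADB)\ge0$,
$$\|AD\|_F\le\|AD+DB\|_F\le20K^4\varepsilon\sqrt k.$$
By (5) again, $N(Y^TY+I)-Y=-AD-\varepsilon PY$. Taking $\lambda=1$ in the definition of $G$, we obtain
$$\|G_{11}\|_F\le\|G-N\|_F\le30K^4\varepsilon\sqrt k.$$
Finally, $\|\ell\|\le26K^6$ and $\|\sigma\|\le K^2$, so (3) gives $\|\tau\|_F\le780K^{12}\varepsilon\sqrt k$. The result follows because $\hat X_{11}-\tilde X_\Lambda=\sqrt\Lambda\,\tau$. ∎

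### Proof of Proposition 3

Take $\Lambda=\lambda n$. Since $\|X_o\|\le2\sqrt b\,\|Z\|$, every moment of $K$ is bounded. By Proposition 2, we may replace $\hat X_\lambda$ by $\tilde X_{\lambda n}$ in (2).

The ridge prediction of a missing entry uses only its own row and column together with $X_{22}$. These form a square submatrix of side $n'=n-k+1$. Let $Y$ be that submatrix divided by $\sqrt n$, with the true value in its corner. The prediction error is $\sqrt n\,\tau$, with $\tau$ given by (4). By interlacing and $k=o(n)$, the eigenvalue distribution $H_n$ of $Y^TY$ converges to $H$.

The law of $Y$ is orthogonally invariant on both sides. Given its singular values, we may therefore take the first rows of its two singular vector matrices to be independent uniform unit vectors. This has three consequences.

- Both diagonal resolvent entries in (4) converge in probability to $F(\lambda)/\lambda$.
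- The conditional fourth moment of $\sqrt n\,G_{11}$ is at most $C/\lambda^2$.
- The conditional mean of $nG_{11}(\lambda)G_{11}(\lambda')$ is $\dfrac{n}{n'}\displaystyle\int\frac{x\,dH_n(x)}{(x+\lambda)(x+\lambda')}$.

The denominator in (4) thus converges in probability to $F(\lambda)^2/\lambda$. It is at least $\lambda/(\|Y\|^2+\lambda)^2$, so its reciprocal has bounded moments of all orders and converges in every $L^q$, $q<\infty$. Hölder's inequality now gives (2). The formula for $R$ follows from $F'(\lambda)=\int x(x+\lambda)^{-2}dH(x)$. ∎

### Proof of Theorem 4

Put $r_j=8^j\lambda_j=\lambda_j/F(\lambda_j)^3$ and $\mathcal I=\sum_{j=1}^L1/r_j$.

*Step 1: upper bounds.* Let $R_{ij}$ be the limit in (2) at $(\lambda_i,\lambda_j)$. The integral there is at most $F(\lambda_i)/\lambda_i$, so
$$R_{ij}\le2^{i-j}r_j\qquad(i\le j).$$
The weights of Algorithm 1 are $1/(\mathcal Ir_j)$. Therefore
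$$R_{\rm TRCM}\le\min_jr_j\le\frac L{\mathcal I},\qquad R_{\rm avg}\le\frac2{\mathcal I^2}\sum_{i\le j}\frac{2^{i-j}}{r_i}\le\frac4{\mathcal I}.\tag{6}$$

*Step 2: the lower bound.* Let $\xi$ be the quantile function of $H$. Theorem 3 and dominated convergence give
$$\frac1{R_{\rm opt}}\le\int_0^1\min\left\{\frac{4u}a,\ \frac{4u^2}{\xi(u)}\right\}du.$$
Since $2^{-j}=F(\lambda_j)\ge u\lambda_j/\{\xi(u)+\lambda_j\}$, we have $\xi(u)\ge\lambda_j$ whenever $u\ge2^{1-j}$. For $2\le j\le L$, the interval $[2^{1-j},2^{2-j}]$ therefore contributes at most
$$\frac43(64-8)\frac{8^{-j}}{\lambda_j}\le\frac{75}{r_j}.$$
The remaining interval $[0,2^{1-L}]$ contributes at most $8\cdot4^{-L}/a\le8/b$. Jensen's inequality gives $F(b)\ge1/2$, so $\lambda_1\le b$ and $8/b\le64/r_1$. Hence $1/R_{\rm opt}\le75\,\mathcal I$. With (6), this proves (a) and (b).

*Step 3: the example.* Put $\delta=\kappa^{-1/2}\le1/4$ and
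$$\phi(\eta)=\frac1{1-\delta}\int_\delta^1\frac{\eta}{\eta+u^2}\,du .$$
For square matrices with independent rows and limiting population spectrum $\pi$, the Marchenko–Pastur equation [Silverstein (1995)] reads
$$F(\lambda)=\int\frac{\lambda}{\gamma F(\lambda)+\lambda}\,d\pi(\gamma).$$
Here it says that $F(\lambda)=\phi(\eta)$, where $\lambda=\eta\phi(\eta)$. Since $0<\eta\phi'\le\phi$,
$$R(\lambda)=\frac{\eta^2\phi'}{\phi^2(\phi+\eta\phi')}\ge\frac{\eta^2\phi'}{2\phi^3}.$$
We bound this on three ranges.

- If $\eta\ge1$, then $\phi\le1$ and $\eta^2\phi'\ge1/12$. So $R\ge1/24$.
- If $\eta\le\delta^2$, then $\phi\le\eta/\delta$ and $\phi'\ge1/(4\delta)$, because $u^{-2}$ has average $1/\delta$ on $[\delta,1]$. So $R\ge\delta^2/(8\eta)\ge1/8$.
- If $\delta^2\le\eta\le1$, then $[\delta,1]$ contains $[\sqrt\eta/2,\sqrt\eta]$ or $[\sqrt\eta,2\sqrt\eta]$. On either interval, $\eta u^2/(\eta+u^2)^2\ge4/25$. Extending the integral to $(0,\infty)$ for the upper bound, we get
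$$\tfrac2{25}\sqrt\eta\le\eta\phi'\le\phi\le3\sqrt\eta.\tag{7}$$
So $R\ge1/675$.

Thus $R_{\rm TRCM}\ge1/675$.

On the other hand, $\phi(\delta^2)\le\delta$ and $\phi(1)\ge1/2$. For $1\le j\le\lfloor\log_4\kappa\rfloor$, the solution of $\phi(\eta_j)=2^{-j}$ therefore lies in $[\delta^2,1]$. By (7), $r_j=\eta_j/\phi(\eta_j)^2\le(25/2)^2$. There are at least $L/2$ such indices, so $\mathcal I\ge cL$. By (6), $R_{\rm avg}\le C/L$, which proves (c). ∎
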